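# Superfluous hidden units cancel in pairs: a parity law for stochastic gradient descent in the teacher-student setup

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sigmoidal soft committee machine that learns from a noisy teacher by online stochastic gradient descent (SGD) is thought to pay for each of its $L$ superfluous hidden units. The fixed point computed by Goldt, Advani, Saxe, Krzakala and Zdeborová has a generalisation error that grows linearly with $L$. We ask whether training ends there, and prove that for $L\ge2$ it does not. At a small constant learning rate, and from every non-degenerate start from which gradient flow learns the teacher exponentially fast, the superfluous units form opposite pairs whose norms diverge. The error converges exactly to that of a student with $L \bmod 2$ superfluous units. The excess decays as the inverse cube root of the training time, with an explicit prefactor. To leading order, no initial condition does better. The linear law describes a long plateau, and a small weight decay restores it.

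---

Does SGD protect a network from its own size? The teacher-student setup makes this question precise. A student with $K$ hidden units learns from a teacher with $M\le K$ units and output noise of variance $\sigma^2$. For large inputs, online SGD follows the ordinary differential equations (ODEs) of Biehl and Schwarze [2] and Saad and Solla [3].

Goldt et al. [1] analysed these equations for soft committee machines, in which only the first layer is trained. They expanded around the state where $M$ student units copy the teacher and the other $L=K-M$ vanish. To leading order in the noise and the learning rate $\eta$, they found
$$\epsilon_g^*\simeq\frac{\eta\sigma^2}{2\pi}\Big(\frac M{\sqrt3}+L\Big),\tag{1}$$
and concluded that SGD does not regularise such students. With both layers trained, they found a "denoising" fixed point at which several identical student units share each teacher unit. Richert et al. [4] obtained similar behaviour by rescaling the output.

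A superfluous unit need not vanish to be silent. The activation is odd, so two units with opposite weights cancel [5, 6]. If their weights are also large, both units are saturated on most inputs and hardly respond to the noise. In this paper we ask whether SGD finds such states, and what the final error is if it does.

Earlier work points in both directions. Chen et al. [7] showed that gradient noise can attract SGD to networks with vanishing or identical units. Blanc et al. [8] and Li, Wang and Arora [9] showed that label noise lowers the trace of the Hessian along a manifold of minimisers. Their principle predicts our slow equation (9). However, the limit theorem of [9] concerns fixed dimension, vanishing learning rate and bounded intervals of rescaled time. It does not give the final error at a fixed learning rate, least of all when the weights diverge and the Hessian degenerates, as they do here.

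Diverging weights are also known from equilibrium calculations for committee machines [10], and from noiseless "channels to infinity", where the output weights diverge [11]. The exponent $1/3$ appears, through a related boundary-layer effect, in online softmax classification [12].

The **main results** are the following.

*(i) Output noise keeps hidden units apart.* A trajectory that starts from linearly independent weights cannot converge to the fixed point behind (1) when $L\ge2$ and the noise is small. At any positive noise level, it cannot converge to the denoising fixed point.

*(ii) The final error depends only on the parity of $L$.* Under assumptions (A1) and (A2) below, we determine the infinite-time limit at fixed $\eta$ and $\sigma$, the rate of approach, and the crossover from (1).

*(iii) This error is optimal.* We prove a matching lower bound for every initial condition.

*(iv) Weight decay restores the linear law*, at an explicit threshold.

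## 1 Online learning in the limit of large inputs

Inputs are standard Gaussian in $\mathbb R^N$, and the activation is $g(\lambda)=\operatorname{erf}(\lambda/\sqrt2)$. Each SGD step on the quadratic loss uses a fresh sample, and $\alpha$ is the number of steps divided by $N$. We use the normalisation of [1] and, as there, an orthonormal teacher. As $N\to\infty$, the student-student overlaps $Q$ and the student-teacher overlaps $R$ converge to the solution of an ODE on bounded intervals of $\alpha$ [1, Theorem 1.1]. All our results concern this ODE.

At each time we represent the overlaps by vectors in $\mathbb R^{K+M}$, so that $Q_{ik}=w_i\cdot w_k$ and $R_{in}=w_i\cdot w_n^*$, with orthonormal $w_n^*$. Brackets denote the average over a standard Gaussian $x\in\mathbb R^{K+M}$, and $\bar w=w\cdot x$ is the local field of a vector $w$. Put
$$t=\eta\alpha,\qquad \tau=\eta\sigma^2/2,\qquad \delta=\eta+\sqrt\tau,$$
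$$\Delta=\sum_iv_ig(\bar w_i)-\sum_nv_n^*g(\bar w_n^*),\qquad \epsilon_g=\tfrac12\langle\Delta^2\rangle,\qquad W=2\tau+\eta\Delta^2 .$$
With a dot for $d/dt$, the equations of motion are
$$\dot R_{in}=-F_i\cdot w_n^*,\qquad \dot Q_{ik}=-F_i\cdot w_k-F_k\cdot w_i+D_{ik},\tag{2}$$
where
$$F_i=v_i\langle\Delta g'(\bar w_i)x\rangle,\qquad D_{ik}=v_iv_k\langle Wg'(\bar w_i)g'(\bar w_k)\rangle .$$
A soft committee machine has $v_i=v_n^*=1$. If the second layer is trained, $\dot v_i$ is proportional to $-\langle\Delta g(\bar w_i)\rangle$. By *gradient flow* we mean (2) with $W=0$.

Let $P=Q-RR^\top$ be the Gram matrix of the student's components orthogonal to the teacher. Define
$$G_{ik}=v_iv_k\langle g'(\bar w_i)g'(\bar w_k)\rangle,\qquad h_i=F_i\cdot w_i,\qquad h=\operatorname{diag}(h_i).$$
Gaussian integration by parts and the identity $g''(\lambda)=-\lambda g'(\lambda)$ show that $F_i=\sum_kG_{ik}w_k-h_iw_i$, up to a vector in the teacher's span. Hence
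$$\dot P=-(G-h)P-P(G-h)+D,\qquad \dot Q_{ii}=-2h_i+D_{ii}.\tag{3}$$
If $\Phi$ is the propagator of $\dot y=-(G-h)y$, then
$$P(t)=\Phi(t,t_0)P(t_0)\Phi(t,t_0)^\top+\int_{t_0}^t\Phi(t,t')D(t')\Phi(t,t')^\top dt'.\tag{4}$$
In particular, $P\succ0$ is preserved.

We also use two classical integrals [2, 3]. With $r=\sqrt{1+\|w\|^2}$ and $u=w/r$,
$$\langle g(\bar w)g(\bar w')\rangle=\frac2\pi\arcsin(u\cdot u'),\qquad \langle g'(\bar w)g'(\bar w')\rangle=\frac{2}{\pi rr'\sqrt{1-(u\cdot u')^2}}.\tag{5}$$

## 2 Output noise keeps hidden units apart

The first result needs no small parameter, and holds whether or not the second layer is trained.

**Theorem 2.1.** *Let $\eta,\sigma>0$ and $P(0)\succ0$. Suppose that $(Q,R,v)$ converges to a finite limit with all $v_i\ne0$. At this limit,*
$$P\succ0\qquad\text{and}\qquad G\succeq\tau\operatorname{diag}G .$$
*In particular, no two units have equal or opposite weights, and at most one unit has $Q_{ii}<\sqrt\tau$.*

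The proof is in Sec. A of the Supplemental Material.

The fixed point behind (1) has $L$ units with $Q_{ii}=O(\sigma^2)$ [1, Sec. C.2], whereas $\sqrt\tau$ is of order $\sigma$. It is therefore excluded for $L\ge2$ and small $\sigma$. The denoising ansatz [1, Sec. E] has identical units, so it is excluded for every $\sigma>0$.

For the denoising solution, a small splitting of the copies could satisfy the theorem, so the leading-order error found in [1] need not change. For soft committee machines it does change, as we show next.

## 3 Asymptotic generalisation error: the parity law

From now on we consider soft committee machines with $M\ge1$. Write $L=2q+\ell$ with $\ell\in\{0,1\}$. We make two assumptions on the initial condition.

**(A1)** The student and teacher vectors are linearly independent, that is, $P(0)\succ0$.

**(A2)** Under gradient flow from this initial condition, $\epsilon_g$ tends to zero exponentially fast.

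Assumption (A2) is the small-$\eta$ form of the premise of [1, Sec. C.1]. It does not specify which state of zero error is reached. The initial conditions satisfying both assumptions form a non-empty open set, whose closure contains the noiseless fixed point used in [1]. For $L=2$, this set contains every state with $P\succ0$ near that fixed point. We prove these facts in Sec. B.3.

For small $\delta$, a student with only $M+\ell$ units has a locally unique, attracting fixed point near the state that copies the teacher and has $\ell$ zero units (Sec. B.5). We denote its error by
$$\epsilon^*_{M+\ell}=\frac{\eta\sigma^2}{2\pi}\Big(\frac M{\sqrt3}+\ell\Big)\big(1+O(\delta)\big).\tag{6}$$

**Theorem 3.1 (parity law).** *Let $L\ge2$, and fix an initial condition satisfying (A1) and (A2). There is $\delta_0>0$ such that the following holds for all $\eta,\sigma>0$ with $\delta\le\delta_0$. Write $s=\eta^2\sigma^2\alpha$.*

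*(a) The error converges to $\epsilon^*_{M+\ell}$ as $\alpha\to\infty$. For all sufficiently large $\alpha$,*
$$\epsilon_g(\alpha)=\epsilon^*_{M+\ell}+\big(1+O(\delta)\big)\,q\,\frac{\eta\sigma^2}{\pi}\Big(\frac{\pi}{3s}\Big)^{1/3}.\tag{7}$$

*(b) Exactly $2q$ units diverge. They form $q$ pairs, and the angle within each pair tends to $\pi$. For all sufficiently large $\alpha$, each of these units has $Q_{ii}=\frac12(3s/\pi)^{2/3}(1+O(\delta))$.*

*(c) There are numbers $A_1(0),\dots,A_q(0)>0$, determined by the initial condition, such that*
$$\epsilon_g(\alpha)=\frac{\eta\sigma^2}{2\pi}\Big(\frac M{\sqrt3}+\ell+\sum_{p=1}^q\frac2{\sqrt{1+2A_p(s)}}+o(1)\Big),\tag{8}$$
$$\frac{dA_p}{ds}=\frac2\pi\,\frac{A_p}{(1+2A_p)^{3/2}}.\tag{9}$$
*For every $s_0>0$, the term $o(1)$ tends to zero as $\delta\to0$, uniformly in $s\in[s_0,\infty)$.*

The constants in $O(\delta)$ depend only on $K$. The proof is in Sec. B.

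For even $L$, the over-parameterised student thus ends with exactly the error of a student of the teacher's size. To leading order, this is smaller than (1) by the factor $1+\sqrt3L/M$.

**The linear law as a plateau.** The number $A_p(0)$ is the squared norm at which gradient flow leaves the $p$th pair. While the $A_p$ are small, (8) reduces to (1). For the parameters $\eta=0.05$, $\sigma=0.01$ and $N=784$ of [1, Fig. 2], one unit of $s$ is $\alpha=4\times10^6$, or about $3\times10^9$ samples. Agreement of (1) with simulations is therefore compatible with the theorem.

**The mechanism.** Write a pair as $\pm a+\xi$. The noise holds the mismatch at $\|\xi\|^2\approx\tau/2$, whatever the size of $a$. The two units disagree only on a slab of inputs of width $1/\|a\|$, so they contribute an error of order $\tau/\|a\|$. The gradient of this contribution pushes $a$ outwards, and $\|a\|^3$ grows linearly in time.

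**A lower bound.** Could another initial condition do better, for instance by disposing of the odd unit? To leading order it cannot. The next theorem uses neither (A1) nor (A2), and is proved in Sec. C.

**Theorem 3.2.** *For all $K\ge M\ge1$ and $\iota>0$, there are $T,\delta_1>0$ with the following property. If $\eta,\sigma>0$ and $\delta\le\delta_1$, then every solution of (2) satisfies*
$$\epsilon_g(\alpha)\ge(1-\iota)\frac{\eta\sigma^2}{2\pi}\Big(\frac M{\sqrt3}+\ell\Big)\qquad\text{for all }\alpha\ge T/\eta .$$

**Weight decay.** Goldt et al. found no benefit from weight decay in their experiments. In fact it works against the pairing mechanism. Add $-\kappa w_i/N$ to each SGD update, with $\kappa=\kappa_0\eta^2\sigma^2$ and $\kappa_0\ge0$ fixed.

**Proposition 3.3.** *Under (A1) and (A2),*
$$\lim_{s\to\infty}\lim_{\delta\to0}\frac{2\pi\,\epsilon_g}{\eta\sigma^2}=\frac M{\sqrt3}+\ell+2q\min\{1,(\pi\kappa_0)^{1/3}\}.$$

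In this limit, (1) is recovered exactly when $\kappa\ge\eta^2\sigma^2/\pi$. The proof is in Sec. D.

**Discussion.** Given enough samples, SGD at a constant learning rate removes the cost of all superfluous units but at most one. It does so by increasing the norm of the weights.

Theorem 3.1 has three restrictions. The limit $N\to\infty$ is taken before $\alpha\to\infty$, as in [1]. The learning rate is small. Finally, (A2) is an assumption: we verify it on an open set, but we do not prove global convergence of gradient flow from random weights.

## References

[1] S. Goldt, M. S. Advani, A. M. Saxe, F. Krzakala and L. Zdeborová. Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. NeurIPS 2019; arXiv:1906.08632.

[2] M. Biehl and H. Schwarze. Learning by on-line gradient descent. *J. Phys. A* 28:643, 1995.

[3] D. Saad and S. A. Solla. On-line learning in soft committee machines. *Phys. Rev. E* 52:4225, 1995.

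[4] F. Richert, R. Worschech and B. Rosenow. Soft mode in the dynamics of over-realizable online learning for soft committee machines. *Phys. Rev. E* 105:L052302, 2022.

[5] H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5:589, 1992.

[6] B. Şimşek et al. Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. ICML 2021.

[7] F. Chen, D. Kunin, A. Yamamura and S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. arXiv:2306.04251.

[8] G. Blanc, N. Gupta, G. Valiant and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. arXiv:1904.09080.

[9] Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. arXiv:2110.06914.

[10] M. Ahr, M. Biehl and E. Schlösser. Weight decay induced phase transitions in multilayer neural networks. arXiv:cond-mat/9901179.

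[11] F. Martinelli, A. van Meegen, B. Şimşek, W. Gerstner and J. Brea. Flat channels to infinity in neural loss landscapes. arXiv:2506.14951.

[12] M. Kühn, Y. Thelge and B. Rosenow. A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341.

---

# SUPPLEMENTAL MATERIAL

## A Proof of Theorem 2.1

The limit is a fixed point, so (3) gives $h=\frac12\operatorname{diag}D$ there. Since $D\succeq2\tau G\succeq0$, we have $h\succeq\tau\operatorname{diag}G\succ0$ at the limit.

Suppose that the limiting $P$ has a non-trivial kernel, and let $y$ be a unit vector in it. Stationarity in (3) gives $y^\top Dy=0$. Hence $Gy=0$, and $y^\top(G-h)y\le-c$ for some $c>0$ independent of $y$.

The least eigenvalue $\lambda(t)$ of $P(t)$ is positive by (4), and it is locally Lipschitz. For almost every $t$, and a corresponding unit eigenvector $y_t$,
$$\dot\lambda=y_t^\top\dot Py_t\ge-2\lambda\,y_t^\top(G-h)y_t .$$
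The distance from $y_t$ to the limiting kernel tends to zero. So $\lambda$ is eventually increasing, which contradicts $\lambda\to0$. Thus $P\succ0$ at the limit.

If $y$ is an eigenvector of the limiting $G-h$ with eigenvalue $\mu$, then (3) gives $2\mu\,y^\top Py=y^\top Dy\ge0$. Therefore $G\succeq h\succeq\tau\operatorname{diag}G$.

It follows that $\tau\le1$ and $G_{ik}^2\le(1-\tau)^2G_{ii}G_{kk}$ for $i\neq k$. This excludes $w_i=\pm w_k$. With $m=\max(Q_{ii},Q_{kk})$, formula (5) gives
$$(1-\tau)^2\ge\frac{G_{ik}^2}{G_{ii}G_{kk}}\ge\prod_{j\in\{i,k\}}\frac{\sqrt{1+2Q_{jj}}}{1+Q_{jj}}\ge1-m^2 .$$
Hence $m^2\ge2\tau-\tau^2\ge\tau$. ∎

## B Proof of Theorem 3.1

### B.1 Outline

We first show that exponential convergence of gradient flow forces the superfluous units into pairs. We then follow the noisy dynamics up to a large fixed value $S$ of $s=2\tau t$. The main work concerns $s\ge S$, where the relaxation rates of the pairs tend to zero and their directions must be kept apart for all time. Finally, we compare the remaining units with a student of size $M+\ell$.

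We use the following product rule throughout. Let $X=\sum_ic_iw_i+\sum_nc_n^*w_n^*$, with coefficients that are differentiable in $t$. Define
$$\gamma_X=\sum_ic_ig'(\bar w_i),\qquad \mathcal DX=-\langle\Delta\gamma_Xx\rangle+\sum_i\dot c_iw_i+\sum_n\dot c_n^*w_n^* .$$
For two such combinations, (2) gives
$$\frac d{dt}(X\cdot X')=\mathcal DX\cdot X'+X\cdot\mathcal DX'+\langle W\gamma_X\gamma_{X'}\rangle.\tag{S1}$$
Only inner products at equal times occur, so the choice of representing vectors does not matter.

### B.2 Gradient flow ends in pairs

Call two vectors equivalent if they are equal or opposite. The first lemma is a version of the standard identifiability argument [5].

**Lemma B.1.** *Let $a_1,\dots,a_m$ be pairwise inequivalent. If $\sum_j\pi_j(x)g'(\bar a_j)\equiv0$ with polynomials $\pi_j$, then all $\pi_j$ vanish.*

*Consequently, if $\epsilon_g=0$, then within each equivalence class the student vectors and the teacher vectors have the same sum.*

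*Proof.* On a generic line through the origin, the functions $g'(\bar a_j)$ are Gaussians with distinct decay rates. Comparing their tails shows that every $\pi_j$ vanishes on this line, and hence everywhere. For the second claim, apply the first to the components of $\nabla_x\Delta\equiv0$. ∎

**Lemma B.2.** *Under (A1) and (A2), gradient flow converges to a state consisting of the $M$ teacher vectors, $\ell$ zero vectors, and $q$ pairs $\pm a_p^0$. The vectors $w_n^*$ and $a_p^0$ together are linearly independent.*

*Proof.* Gradient flow is realised by $\dot w_i=-F_i$. Both $\|F_i\|$ and $|h_i|$ are $O(\sqrt{\epsilon_g})$. So the vectors converge exponentially to a state of zero error, and $G-h$ converges exponentially to a matrix $G^\infty\succeq0$.

In the limit, let $q'$ be the number of non-zero classes that contain a student vector but no teacher vector. Let $\ell'=1$ if some student vector is zero, and $\ell'=0$ otherwise. By Lemma B.1, each teacher class contains at least one student vector, and each of the $q'$ other classes contains at least two. The lemma also shows that the rank of $G^\infty$ is the number of classes. Thus
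$$2q'+\ell'\le L,\qquad \dim\ker G^\infty=L-q'-\ell'.$$

Let $V(t)$ be the $K\times K$ matrix whose rows are the components of the $w_i$ orthogonal to the teacher. Then $V(t)=\Phi(t,t_0)V(t_0)$, and $V(t_0)$ is invertible by (A1). For large $t_0$, Duhamel's formula and Grönwall's inequality give
$$\big\|\Phi(t,t_0)-e^{-(t-t_0)G^\infty}\big\|\le\exp\Big(\int_{t_0}^\infty\|G-h-G^\infty\|\,dt'\Big)-1\le\tfrac12 .$$
So $V(\infty)V(t_0)^{-1}$ is within $1/2$ of the orthogonal projector onto $\ker G^\infty$. It follows that
$$q'\ge\operatorname{rank}V(\infty)\ge L-q'-\ell'.$$

Together with $2q'+\ell'\le L$, this forces $L=2q'+\ell'$ and $\operatorname{rank}V(\infty)=q'$. Hence $q'=q$, $\ell'=\ell$, and every class has its minimal size. The rank gives the linear independence. ∎

### B.3 Drift of the pairs at finite norm

Label the units according to Lemma B.2. We call the $M+\ell$ unpaired units the *core*, and write
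$$w_i=a_i+b_i\quad\text{(core)},\qquad w_p^\pm=\pm a_p+b_p/\sqrt2\quad\text{(pairs)}.$$
Here $a_i=w_i^*$ for $i\le M$, and $a_i=0$ for the odd unit if there is one. The $a_p$ depend on time.

Let $j,k$ range over both core units and pairs. Set $\varphi_i=g'(\bar a_i)$ and $\varphi_p=\sqrt2g'(\bar a_p)$, and define
$$\mathcal G_{jk}=\langle\varphi_j\varphi_k\rangle,\qquad \mathcal H_{jk}=\langle\varphi_j\varphi_kxx^\top\rangle,\qquad B_{jk}=b_j\cdot b_k .$$
By Lemma B.1, both $\mathcal G$ and the block matrix $\mathcal H$ are positive definite when the $a_j$ are pairwise inequivalent. Each block $\mathcal H_{jk}$ preserves $\mathcal S=\operatorname{span}(a_j)$ and equals $\mathcal G_{jk}I$ on $\mathcal S^\perp$.

Let $\Gamma$ be the Gram matrix of the $w_n^*$ and $a_p$. Let $A_p(s)$ solve (9) with $A_p(0)=\|a_p^0\|^2$. Let $\Gamma_s$ be the Gram matrix obtained by rescaling each $a_p^0$ to squared norm $A_p(s)$.

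**Lemma B.3.** *Fix $0<s_0<S$. As $\delta\to0$, uniformly for $s\in[s_0,S]$,*
$$\Gamma=\Gamma_s+o(1),\qquad B=\tau(I+o(1)),\qquad b_j\cdot a_k=O(\tau).$$
*In particular, (8) holds on this interval.*

*Proof.* Take a compact neighbourhood of $\{\Gamma_s:0\le s\le S\}$ within the positive definite matrices, and argue until $\Gamma$ leaves it. Constants may depend on this neighbourhood. Taylor's formula gives $\Delta=\sum_j\varphi_j\bar b_j+O(\sum_j\bar b_j^2)$, and
$$\mathcal Db=-\mathcal Hb+O(\|b\|^2),\qquad \mathcal Da_p=-\frac1{\sqrt2}\sum_j\langle\varphi_jg''(\bar a_p)\bar b_j\bar b_p\,x\rangle+O(\|b\|^3).\tag{S2}$$
Moreover, $\gamma_{b_j}-\varphi_j$ and $\gamma_{a_p}$ are $O(\|b\|\|x\|)$.

*Step 1: attraction.* For small $\|b\|$ and $\delta$, (S1) gives
$$\frac d{dt}\|b\|^2\le-c\|b\|^2+C\tau,\qquad \|\dot\Gamma\|\le C\|b\|^2.\tag{S3}$$
Fix a small $\rho>0$. By Lemma B.2 and continuous dependence on $(\eta,\tau)$, there is a fixed time at which $\|b\|^2+\|\Gamma-\Gamma_0\|\le\rho$ for all small $\delta$. After a further time $O(\log\tau^{-1})$ we have $\|b\|^2\le C\tau$, and this bound persists. In the meantime $\Gamma$ moves by at most $C\rho+o(1)$.

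*Step 2: equilibration.* Let $y_j$ be the projection of $b_j$ onto $\mathcal S$. Take coordinates in the Gram–Schmidt basis of $\mathcal S$, whose elements $e$ satisfy $\mathcal De=O(\tau)$ and $\gamma_e=O(\sqrt\tau\|x\|)$. Then (S1) gives $\dot y=-\mathcal Hy+O(\tau)$. After another logarithmic time, $y=O(\tau)$. From then on,
$$\dot B=-\mathcal G(B-\tau I)-(B-\tau I)\mathcal G+O(\delta\tau).$$
So $B=\tau I+O(\delta\tau)$ after one more logarithmic time. These transients occupy an interval of $s$ of length $o(1)$.

*Step 3: drift.* The fields of the vectors $b_j-y_j$ are independent of all the $\bar a_k$. Hence (S2) becomes
$$\mathcal Da_p=-\tau\langle g'(\bar a_p)g''(\bar a_p)x\rangle+O(\delta\tau)=\frac{2\tau}\pi\frac{a_p}{(1+2\|a_p\|^2)^{3/2}}+O(\delta\tau).$$
The last term of (S1) contributes $O(\tau^2)$ to $\dot\Gamma$. Grönwall's inequality in the variable $s$ now gives $\|\Gamma-\Gamma_s\|\le C\rho+o(1)$. Thus $\Gamma$ stays in the neighbourhood until $s=S$. Since $\rho$ was arbitrary, the three estimates follow.

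Finally, $\epsilon_g=\frac\tau2(\operatorname{tr}\mathcal G+o(1))$. By (5), this is (8). ∎

For gradient flow, (S3) holds with $\tau=0$ and requires only that the $a_j$ be pairwise inequivalent. So (A2) holds in a neighbourhood of every such paired state. The pairs may be arbitrarily short, and for $L=2$ the pair may be zero. Together with Lemma B.2 and continuous dependence on initial data, this proves the claims made after (A2).

### B.4 Escape of the pairs to infinity

For each pair, write $\beta=b_p/\sqrt2=\nu a+\xi$ with $\xi\perp a$. We omit the index $p$ where possible. Thus
$$w^\pm=\pm(1\pm\nu)a+\xi .$$
Let $r^\pm$ and $u^\pm$ be as in (5). We measure the direction of the pair by
$$z=r^+w^+-r^-w^-,\qquad \hat z=z/\|z\|.$$
With these weights, the forces within a pair hardly rotate $z$.

From here on, $b$, $B$, $\mathcal G$ and $\mathcal H$ refer to the core only, so that $\mathcal G$ and $\mathcal H$ are constant. Let $\mu\in(0,1)$ be the least eigenvalue of $\mathcal H$, and put
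$$c_0=\frac{\sqrt2}\pi,\qquad \omega(t)=\Big(\frac32c_0\tau t\Big)^{-1/3},\qquad \theta=\sqrt\tau+\sqrt\omega .$$
A subscript $S$ denotes the value at $t_S=S/(2\tau)$. In the rest of Sec. B, the constants $c$, $C$ and those in $O(\cdot)$ depend only on $K$.

**Lemma B.4.** *If $S$ is large enough, and then $\delta$ is small enough, the following hold for all $t\ge t_S$ and all distinct pairs $p,p'$:*
$$\tfrac12<\omega\|a_p\|<2,\qquad \tfrac\tau4<\|\xi_p\|^2<\tau,\qquad \nu_p^2<\tau,\qquad \|b\|^2<\frac{2K\tau}\mu,\tag{S4}$$
$$\|\hat z_p\pm\hat z_{p'}\|>\omega^{1/10}.\tag{S5}$$

*Proof.* Equation (9) gives $\omega_S^2A_p(S)\to1$ as $S\to\infty$. For fixed $S$, Lemma B.3 shows that at time $t_S$, as $\delta\to0$,

- $\|\xi_p\|^2/\tau\to1/2$, $\nu_p^2/\tau\to0$ and $\|b\|^2/\tau\to M+\ell$;
- the distances in (S5) converge to positive limits that do not depend on $S$.

So all the inequalities hold at $t_S$. We assume them up to a first time of failure and show that none can fail. Throughout, $\theta\le\theta_S$ is as small as we wish.

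*Step 1: localisation.* Split $\Delta=\Delta_0+\sum_p\Delta_p$, where
$$\Delta_0=\sum_{i\in\text{core}}[g(\bar w_i)-g(\bar a_i)],\qquad \Delta_p=g(\bar w_p^+)+g(\bar w_p^-).$$
Since $\lambda g'(\lambda)$ is bounded, each part is at most $C\sqrt\tau(1+\|x\|)$ in absolute value.

Let $\chi=\exp(-\bar a^2/10+\|x\|^2/100)$. For $|\vartheta|\le1$ we have $(\bar a+\vartheta\bar\beta)^2\ge\bar a^2/4-\tau\|x\|^2$. Also $|\bar\beta|\le\sqrt\tau(|\bar a|+\|x\|)$. Taylor's formula therefore gives
$$\Delta_p=2\bar\beta g'(\bar a)+O(\tau\chi),\qquad \gamma_a=\bar\beta g''(\bar a)+O(\tau\chi),\qquad \gamma_\xi=g'(\bar a)+O(\tau\chi).\tag{S6}$$
Integrating first in the direction of $a$ shows that $\chi$ or $\chi^2$, multiplied by any fixed polynomial in $|\bar a|$ and $\|x\|$, has average $O(\omega)$.

Differentiating $\xi\cdot a=0$ with (S1) gives
$$\|a\|^2\dot\nu=-\langle\Delta(\gamma_\xi\bar a+\gamma_a\bar\xi)\rangle+\langle W\gamma_\xi\gamma_a\rangle=O(\omega\sqrt\tau).\tag{S7}$$
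Consider the vectors $w_n^*$, $a_p/\|a_p\|$ and $\xi_p/\sqrt\tau$. By (S6) and (S7), each such vector $e$ satisfies
$$\|\mathcal De\|\le C\omega,\qquad \langle W|\gamma_e|\rangle\le C\omega\sqrt\tau .$$
We call a linear combination of these vectors *slow* if its coefficients are $O(1)$.

Put $m=u^++u^-$. Expanding $r^\pm=(1+(1\pm\nu)^2\|a\|^2+\|\xi\|^2)^{1/2}$ gives
$$\frac{r^+}{r^-}=1+O(\sqrt\tau),\qquad \|z\|\asymp\omega^{-2},\qquad m=O(\omega^2\sqrt\tau)\frac a{\|a\|}+O(\omega)\,\xi .$$
In particular, $u^\pm$, $\hat z$ and $m/(\omega\sqrt\tau)$ are slow. The segment $I_p$ from $-u^-$ to $u^+$ has displacement $m$ and lies within $C\omega$ of $\hat z$.

*Step 2: the core decorrelates from the slow vectors.* By (S6), the core satisfies $\mathcal Db=-\mathcal Hb+O(\theta\sqrt\tau)$. Hence
$$\frac d{dt}\|b\|^2\le-2\mu\|b\|^2+2K\tau+C(\theta+\eta)\tau,$$
and the last inequality in (S4) cannot fail.

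The overlaps $Y_{in}=b_i\cdot w_n^*$ satisfy $\dot Y=-\mathcal HY+O(\theta\sqrt\tau)$. For each of the other vectors $e$ listed in Step 1,
$$\frac d{dt}(b_i\cdot e)=-\sum_k\mathcal G_{ik}\,b_k\cdot e+O(\|Y\|+\theta\sqrt\tau).$$
By Lemma B.3, all these overlaps are at most $\theta_S\sqrt\tau$ at time $t_S$ if $\delta$ is small. Since $|\dot\theta|\le\theta/t$, Grönwall's inequality, applied first to $Y$, gives
$$b_i\cdot e=O(\theta\sqrt\tau)\qquad\text{for every slow }e.\tag{S8}$$

*Step 3: external forces on a pair.* Fix $p$, and let $\Psi$ be $\Delta_0$ or $\Delta_{p'}$ with $p'\ne p$. By (5), $\mathcal E_\Psi(u)=\langle g(\bar w)\Psi\rangle$ is an odd function of $u=w/r$. We claim that on $I_p$,
$$\begin{gathered}\|\nabla\mathcal E_\Psi\|+\|\nabla^2\mathcal E_\Psi\|\le C\sqrt\tau,\\ |e\cdot\nabla\mathcal E_\Psi|+|e^\top\nabla^2\mathcal E_\Psi\,e'|\le C\theta\sqrt\tau\quad\text{for slow }e,e'.\end{gathered}\tag{S9}$$

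For $\Psi=\Delta_{p'}$, the function $\mathcal E_\Psi(u)$ is the increment of $\frac2\pi\arcsin(u\cdot u')$ as $u'$ traverses $I_{p'}$. By (S5), $1-|u\cdot u'|\ge\omega^{1/5}/4$ on $I_p\times I_{p'}$. The first three derivatives of $\arcsin$ are therefore $O(\omega^{-1/2})$ there. As $I_{p'}$ has length $O(\omega\sqrt\tau)$, all quantities in (S9) are $O(\sqrt{\omega\tau})$.

For $\Psi=\Delta_0$, each core unit has $\|u_i\|\le0.8$. The derivatives of $\arcsin(u\cdot u_i)$ along $e$ and $e'$ are smooth functions of $u\cdot u_i$, $e\cdot u_i$ and $e'\cdot u_i$. Replacing $a_i$ by $w_i$ changes $u_i$ by $b_i/r_i+O(\theta\sqrt\tau)$. So (S9) follows from (S8).

Let $\mathcal E$ be the sum of these $\mathcal E_\Psi$, and let $J(u)=(I-uu^\top)\nabla\mathcal E(u)$, an even function. The external forces on the two units are
$$E^\pm=\langle(\Delta-\Delta_p)g'(\bar w^\pm)x\rangle=J(u^\pm)/r^\pm .$$
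They satisfy
$$E^\pm\cdot\xi=O(\omega\theta\tau),\qquad E^\pm\cdot a=O(\omega\theta\sqrt\tau),\qquad (E^+-E^-)\cdot a=O(\omega\theta\tau).\tag{S10}$$
The first bound is immediate from (S9). For the other two, use $a=\pm(w^\pm-\xi)/(1\pm\nu)$ and
$$E^\pm\cdot w^\pm=(r^\pm)^{-2}\,u^\pm\cdot\nabla\mathcal E(u^\pm).$$
Each of these two numbers is $O(\omega^2\sqrt\tau)$. Their sum is $O(\omega^2\tau)$, because $u\cdot\nabla\mathcal E(u)$ is odd and $r^+/r^-=1+O(\sqrt\tau)$.

*Step 4: motion within a pair.* By (S1),
$$\frac d{dt}\|\xi\|^2=-2\langle\Delta\gamma_\xi\bar\xi\rangle+\langle W\gamma_\xi^2\rangle,\qquad \frac d{dt}\|a\|^2=-2\langle\Delta\gamma_a\bar a\rangle+\langle W\gamma_a^2\rangle .$$
In these equations and in (S7), we bound the contribution of $\Delta-\Delta_p$ by (S10) and evaluate the rest by (S6). The fields $\bar a$ and $\bar\xi$ are independent, and
$$\langle g'(\bar a)^2\rangle=\frac{c_0}{\|a\|}+O(\omega^3),\qquad \langle\bar a^2g'(\bar a)^2\rangle=\frac{c_0}{2\|a\|}+O(\omega^3).$$
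The result is
$$\begin{aligned}\frac d{dt}\|\xi\|^2&=\frac{2c_0}{\|a\|}\Big[\tau-2\|\xi\|^2+O\big((\theta+\eta)\tau\big)\Big],\\ \dot\nu&=-\frac{c_0}{\|a\|^3}\Big[\nu+O(\theta\sqrt\tau)\Big],\\ \frac d{dt}\|a\|^3&=3c_0\|\xi\|^2+O(\nu^2+\theta\tau).\end{aligned}\tag{S11}$$
The first two equations give $\|\xi\|^2=\frac\tau2(1+O(\theta_S+\eta))$ and $\nu=O(\theta_S\sqrt\tau)$. The third then gives
$$\frac d{dt}\|a\|^3=\big(1+O(\theta_S+\eta)\big)\frac d{dt}\omega^{-3}.$$
So the first three conditions in (S4) cannot fail.

*Step 5: different pairs stay apart.* We first bound the drift of $\hat z$. Differentiating (5) gives
$$r\langle g(\bar w')g'(\bar w)x\rangle=\frac2\pi\,\frac{u'-(u\cdot u')u}{\sqrt{1-(u\cdot u')^2}}.\tag{S12}$$
Put $\varrho=u^+\cdot u^-$, so that $1+\varrho=O(\omega^2)$. By (S12), the contribution of $\Delta_p$ to $\mathcal Dz$ is $-2/\pi$ times
$$\frac{u^+}{\sqrt{1+2\|w^+\|^2}}-\frac{u^-}{\sqrt{1+2\|w^-\|^2}}-\sqrt{\frac{1+\varrho}{1-\varrho}}\,(u^+-u^-)=O(\omega)(u^+-u^-)+O(\omega\sqrt\tau)\,m .$$
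Differentiating the coefficients $r^\pm$ adds terms $O(\omega\sqrt\tau)u^\pm$, since $\frac d{dt}\|w^\pm\|^2=O(\omega\sqrt\tau)$.

Let $\Pi$ be the projector onto $z^\perp$. From $z=(r^+)^2u^+-(r^-)^2u^-$ we get $\Pi(u^+-u^-)=O(\sqrt\tau)\Pi m$, and hence $\|\Pi u^\pm\|\le C\omega\sqrt\tau$. All the terms just listed therefore have projection $O(\omega^2\tau)$, and
$$\Pi\mathcal Dz=-\Pi\big[J(u^+)-J(-u^-)\big]+O(\omega^2\tau).$$

Next, expanding as in (S6),
$$\gamma_{\hat z}=\frac{r^++r^-}{\|z\|}\,\bar\xi g''(\bar a)+(\text{a function of }\bar a)+O(\omega\tau\chi),\qquad \gamma_{\hat z}=O(\omega\sqrt\tau\chi).\tag{S13}$$
Since $\|\hat z\|=1$, we have $\hat z\cdot\mathcal D\hat z=-\frac12\langle W\gamma_{\hat z}^2\rangle=O(\tau^2\omega^3)$. Integrating the derivative of $J$ along $I_p$ and using (S9), we obtain
$$\|\mathcal D\hat z\|\le C\tau\omega^3,\qquad |e\cdot\mathcal D\hat z|\le C\theta\tau\omega^3\quad\text{for slow }e.$$

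We now bound the noise from below. The first term in (S13) is orthogonal to every function of $\bar a$, so $\langle\gamma_{\hat z}^2\rangle\ge c\tau\omega^3$. By (5), the quantity $\|z_p\|\|z_{p'}\|\langle\gamma_{\hat z_p}\gamma_{\hat z_{p'}}\rangle$ is the mixed second difference of $\frac2\pi\arcsin'(u\cdot u')$ over $I_p\times I_{p'}$. It is therefore $O(\omega^{3/2}\tau)$, and $\langle\gamma_{\hat z_p}\gamma_{\hat z_{p'}}\rangle=O(\tau\omega^5)$.

Let $\Lambda=\|\hat z_p\pm\hat z_{p'}\|$, for either sign. Since $W\ge2\tau$, (S1) gives
$$\frac d{dt}\Lambda^2\ge\tau\omega^3\big(c\tau-C\min\{\Lambda,\theta\}\big).$$
This has two consequences. First, $\Lambda\ge c'\tau$ at all times. Second, since $\tau\omega^3$ is a constant multiple of $-\dot\omega/\omega$,
$$\Lambda^2\ge\Lambda_S^2-C\big(\sqrt{\omega_S}+\sqrt\tau\log\omega^{-1}\big).$$

While $\omega\ge\tau^{11}$, the second bound gives $\Lambda\ge\Lambda_S/2>2\omega^{1/10}$. Once $\omega<\tau^{11}$, the first gives $\Lambda\ge c'\tau>2\omega^{1/10}$. So (S5) cannot fail either. ∎

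### B.5 Completing the proof

All estimates of Sec. B.4 now hold for every $t\ge t_S$.

*The small student.* Consider the core on its own, as a student with $M+\ell$ units. In the coordinates $(Y,B)$, its equations read $(\dot Y,\dot B)=(f_Y,f_B)$. The closed forms of the Gaussian averages [1, Sec. H] show that $f_Y$, $f_B$ and $\langle\Delta_0^2\rangle$ are analytic near $Y=B=0$. Their linear parts follow from the Taylor expansion in $b$:
$$f_Y=-\mathcal HY+\mathcal LB+\dots,\qquad f_B=2\tau\mathcal G-\mathcal GB-B\mathcal G+\eta\mathcal L'B+\dots,$$
$$\tfrac12\langle\Delta_0^2\rangle=\tfrac12\operatorname{tr}(\mathcal GB)+\dots$$
Here $\mathcal L$ and $\mathcal L'$ are fixed linear maps, and the omitted terms are of second order in $(Y,B,\tau)$.

At $\eta=\tau=0$, the Jacobian is block triangular with negative definite diagonal blocks. The implicit function theorem gives a locally unique, attracting fixed point with $Y^*=O(\tau)$ and $B^*=\tau I+O(\delta\tau)$. Since $\operatorname{tr}\mathcal G=\frac2\pi(M/\sqrt3+\ell)$, this proves (6).

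*The core of the large student.* By (S12), the force of a pair on core unit $i$ is $\omega\sqrt\tau$ times a bounded combination of $u_i$ and slow vectors. By (S8), its inner product with any $b_k$ is $O(\omega\theta\tau)$. By (S6), the pairs change the core entries of $D$ by $O(\eta\omega\tau)$. Thus
$$\dot Y=f_Y+O(\omega\sqrt\tau),\qquad \dot B=f_B+O\big((\theta+\eta)\omega\tau\big).$$

On the segment from $(Y,B)$ to $(Y^*,B^*)$, the $Y$-derivatives of $f_B$ and of $\langle\Delta_0^2\rangle$ are $O(\theta\sqrt\tau)$. Put $d_Y=\|Y-Y^*\|/\sqrt\tau$ and $d_B=\|B-B^*\|/\tau$, in Frobenius norm. Then, almost everywhere,
$$\dot d_Y\le-cd_Y+C\sqrt\tau\,d_B+C\omega,\qquad \dot d_B\le-cd_B+C\theta d_Y+C(\theta+\eta)\omega,\tag{S14}$$
and
$$\big|\tfrac12\langle\Delta_0^2\rangle-\epsilon^*_{M+\ell}\big|\le C\tau(\theta d_Y+d_B).$$
Adding the two inequalities in (S14) shows that $d_Y+d_B=O(\omega)$ for large $t$. The second then gives $d_B=O((\theta+\eta)\omega)$. For large $t$ we also have $\theta\le2\sqrt\tau$, and so
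$$\tfrac12\langle\Delta_0^2\rangle=\epsilon^*_{M+\ell}+O(\delta\tau\omega).$$

*The pairs.* Both $\int\omega\,dt$ and $\int\omega^3dt$ diverge. Hence (S11) gives, for large $t$,
$$\|\xi_p\|^2=\tfrac\tau2(1+O(\delta)),\qquad \nu_p=O(\tau),\qquad \|a_p\|=\omega^{-1}(1+O(\delta)).$$
Since $\omega=\sqrt2(\pi/3s)^{1/3}$, this proves (b).

By (S6), $\frac12\langle\Delta_p^2\rangle=c_0\tau\omega(1+O(\delta))$ for large $t$. By (S9), every cross term satisfies
$$\langle\Delta_p\Psi\rangle=\mathcal E_\Psi(u^+)-\mathcal E_\Psi(-u^-)=O(\theta\tau\omega).$$
Summing these contributions gives $\epsilon_g=\epsilon^*_{M+\ell}+qc_0\tau\omega(1+O(\delta))$, which is (7).

*Uniformity in time.* Lemma B.3 proves (8) on $[s_0,S]$ and shows that $d_Y+d_B=o(1)$ at $t_S$. For $s\ge S$, (S14) gives $d_Y+d_B\le o(1)+C\omega_S$. In this range the pairs contribute $O(\tau\omega_S)$ to the error, and the sum in (8) is $O(\omega_S)$. Letting $\delta\to0$ and then $S\to\infty$ proves (c). ∎

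## C Proof of Theorem 3.2

Fix $T$, to be chosen at the end. If no $\delta_1$ works, there is a sequence of parameters with $\delta\to0$, of solutions, and of times $t\ge T$ at which the bound fails. In particular, $\epsilon_g(t)\le K\tau$. Constants below depend on $K$ and $T$, but not on the norms of the weights.

*Step 1: recent noise is still present in the weights.* Let $\Psi$ be a smooth function of the local fields with bounded first and second derivatives. Differentiating the Gaussian average and using (2) gives
$$\frac d{dt}\langle\Psi\rangle=-\sum_i\langle\bar F_i\,\partial_i\Psi\rangle+\frac12\sum_{i,k}D_{ik}\langle\partial_i\partial_k\Psi\rangle .$$
We have $\|F_i\|+|h_i|\le C\sqrt{\epsilon_g}$ and $D=2\tau G+O(\eta\epsilon_g)$.

Taking $\Psi=\Delta^2/2$ gives $|\dot\epsilon_g|\le C(\epsilon_g+\tau)$. Hence $\epsilon_g=O(\tau)$ on $[t-T,t]$. Taking $\Psi=g'(\bar w_i)g'(\bar w_k)$ then shows that $G$ varies by $O(\sqrt\tau)$ on this interval. By (4) with $t_0=t-T$, there is a matrix $Z$ such that, at time $t$,
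$$P\succeq Z\succeq0,\qquad Z=\tau\big(I-e^{-2TG}\big)+o(\tau).$$

*Step 2: this noise contributes to the error.* Since $P\succeq Z$, the student's fields can be written in law as $\lambda+\zeta$. Here $\zeta\sim\mathcal N(0,Z)$ is independent of $\lambda$ and of the teacher's fields. Then
$$\Delta=\Delta|_{\zeta=0}+\sum_ig'(\lambda_i)\zeta_i+O(\|\zeta\|^2).$$
The first two terms are orthogonal, and $\langle g'(\lambda_i)g'(\lambda_k)\rangle=G_{ik}+o(1)$. Using $ye^{-2Ty}\le1/T$ for $y\ge0$, we find
$$2\epsilon_g\ge\operatorname{tr}(GZ)-o(\tau)\ge\tau\big(\operatorname{tr}G-K/T-o(1)\big).\tag{S15}$$

*Step 3: parity bounds the trace.* Pass to a subsequence along which each $w_i$ either converges, or diverges with a limiting direction $e_i$. Since $\epsilon_g\to0$, for almost every $x$,
$$\sum_{i\text{ divergent}}\operatorname{sign}(\bar e_i)=\sum_ng(\bar w_n^*)-\sum_{i\text{ convergent}}g(\bar w_i^\infty).$$
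The right side is continuous and odd, and the left side takes finitely many values. So both vanish. In particular, the number of divergent units is even.

The convergent units therefore represent the teacher exactly. By Lemma B.1, each teacher class contains an odd number of them, and every other non-zero class contains an even number. If $L$ is odd, at least one unit must converge to zero. By (5),
$$\operatorname{tr}G=\frac2\pi\sum_i(1+2Q_{ii})^{-1/2}\ge\frac2\pi\Big(\frac M{\sqrt3}+\ell\Big)-o(1).$$
If $T>3K/\iota$, this and (S15) contradict the assumed failure of the bound. ∎

## D Proof of Proposition 3.3

Weight decay replaces $F_i$ by $F_i+2\tau\kappa_0w_i$. The limit $\delta\to0$ on bounded intervals of $t$ is still gradient flow, so Lemma B.2 applies.

In the proof of Lemma B.3, the new term adds $O(\tau)$ to $\mathcal Db$ and to $\dot\Gamma$, and $O(\tau^{3/2})$ to $\dot B$. Steps 1 and 2 are therefore unchanged. In Step 3, it adds $-2\tau\kappa_0a_p$ to $\mathcal Da_p$. So (8) holds on compact intervals of $s>0$, with (9) replaced by
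$$\frac{dA_p}{ds}=\frac{2A_p}\pi\Big[(1+2A_p)^{-3/2}-\pi\kappa_0\Big].$$
Since $A_p(0)>0$, we have $(1+2A_p)^{-1/2}\to\min\{1,(\pi\kappa_0)^{1/3}\}$ as $s\to\infty$. Substituting this into (8) gives the claim. ∎
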